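# How Many Samples Does a Factorization Machine Need: A Sharp Answer on Sub-gaussian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized factorization machine (FM) is a quadratic regression model in $d$ variables whose second order coefficient matrix has rank at most $k$. Lin et al. showed how to learn it from independent sub-gaussian features with the $\tau$-Moment Invertible Property. Their method draws $\max\{k^2d,\tau^{-2}\}$ fresh samples per iteration, up to logarithms and a squared condition number. We prove that the total number of samples needed for recovery with probability $1-\eta$ is, for small $\tau$,
$$
\Theta\Big(kd+\frac{\log^2(1/\tau)}{\tau}\log\frac k\eta\Big).
$$
The upper bound is attained by a linearly convergent polynomial time algorithm, and it has no condition number, incoherence parameter or hidden logarithm. The lower bound holds for every estimator. For an individual feature distribution, the governing quantity is the probability that a feature avoids its two most likely values. We also prove that $O(kd)$ samples always suffice to recover the off-diagonal coefficients. This gives an optimal guarantee for the diagonal-zero FM, including on binary features.

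## 1 Introduction

Factorization machines [2] describe pairwise feature interactions by a small number of latent factors. In the generalized FM [3], the label of $x\in\mathbb R^d$ is
$$
y=x^\top w^*+x^\top M^*x,\qquad M^*=M^{*\top},\quad \operatorname{rank}(M^*)\le k. \tag{1}
$$
This model has order $kd$ parameters. We ask how many random samples are needed to recover them, and how the answer depends on the feature distribution.

The distribution matters because a binary feature carries no separate information about its own square. Lin et al. [1], following [4], quantified this effect. A standardized feature with third moment $\kappa$ and fourth moment $\phi$ has the *$\tau$-Moment Invertible Property* ($\tau$-MIP) if $\phi-1-\kappa^2\ge\tau$. The main theorem of [1] gives linear convergence of an alternating method when each iteration receives, in the worst case and up to logarithms,
$$
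\chi^2\max\{k^2d,\ \tau^{-2}\},\qquad \chi=\frac{\|w^*\|_2+\|M^*\|_2}{\sigma_k(M^*)},
$$
fresh samples. The earlier bound for Gaussian features was of order $k^3d$ [3].

More is known when $w^*=0$. Nuclear norm minimization then succeeds with $O(kd)$ samples on Gaussian or suitably non-degenerate sub-gaussian features [5, 6, 7]. Foucart and Subramanian [9] reach the same order by hard thresholding, under an $\ell_1/\ell_2$ restricted isometry property. These results treat the non-degeneracy as a constant. Huang and Li [8] recently made its cost explicit for complex features with $4+\delta$ moments. Their bound multiplies $kd$ by $\zeta^{-3-8/\delta}$, where $\zeta\le\phi-1$, and they leave open whether the dependence on the moments is optimal. For phase retrieval, the fourth moment condition can be replaced by a flatness assumption on the signal [10, 11, 12, 13].

We determine the sampling complexity of (1) on sub-gaussian features up to a constant factor. The table compares the bounds for independent features.

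| Result | Setting | Samples |
|---|---|---|
| [3] | Gaussian, well conditioned | $k^3d\cdot\mathrm{polylog}$ per iteration |
| [1] | $\tau$-MIP | $\chi^2\max\{k^2d,\tau^{-2}\}\cdot\mathrm{polylog}$ per iteration |
| [5, 6, 7] | $w^*=0$, fixed non-degenerate law | $kd$ times a constant depending on the law |
| [8] | $w^*=0$, complex, $4+\delta$ moments | $kd\cdot\zeta^{-3-8/\delta}$ |
| Corollary 5 | $\tau$-MIP | $kd+\tau^{-1}\log^2(1/\tau)\log(k/\eta)$ in total, optimal |
| Theorem 11 | diagonal-zero FM, $\tau=0$ allowed | $kd$ in total, optimal |

In particular, at constant confidence, $O(kd)$ samples suffice even when $\tau$ is as small as $(\log^2 d)/d$.

Section 2 explains where the dependence on $\tau$ comes from. Section 3 states the upper and lower bounds, constructs the algorithm, and treats the diagonal-zero model. Section 4 works out three examples, and Section 5 concludes. The proofs are in the appendix.

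## 2 A Revisit of the Moment Invertible Property

For a standardized feature $x_j$, the variable $x_j^2-\kappa x_j-1$ is orthogonal to $1$ and $x_j$, and its second moment is $\phi-1-\kappa^2$. So $\sqrt\tau$ measures the distance from $x_j^2$ to the affine functions of $x_j$. If two features share a law with $\phi-1-\kappa^2=\tau$, the rank one models $x_1^2-\kappa x_1$ and $x_2^2-\kappa x_2$ are at $L^2$ distance only $\sqrt{2\tau}$. Any restricted isometry for the whole model must therefore degrade as $\tau\to0$.

The degradation is confined to the $2d$ univariate terms $x_j$ and $x_j^2$. This suggests treating those terms as unrestricted nuisance parameters and learning the interactions $x_jx_l$, $j\ne l$, first. Two difficulties arise.

The first is that the off-diagonal part of a low-rank matrix usually has full rank, so singular value truncation no longer preserves the target. However, its block with rows in $S$ and columns outside $S$ has rank at most $k$, for every set $S$. We will truncate such blocks and average the results.

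The second is that the diagonal must eventually be recovered. We will show that the rank constraint determines all but $O(k)$ of its entries. Each remaining entry is revealed when its feature takes a rare third value on a suitable sample. The wait for these events is a coupon collector time, and it adds to $kd$.

## 3 Main Results

Throughout, $x$ has independent coordinates with mean zero, variance one and $\mathbb E\exp(x_j^2/K^2)\le2$. The coordinates need not be identically distributed. The letters $C,c$ denote positive constants that depend only on $K$ and may change from line to line.

The i.i.d. instances $x^{(1)},\dots,x^{(n)}$ are the rows of $X\in\mathbb R^{n\times d}$. We write $X^2$ for the entrywise square of $X$, and set $\Xi=\max\{1,\max_{i,j}|X_{ij}|\}$. A union bound gives $\Xi\le C\sqrt{\log(2nd/\eta)}$ with probability $1-\eta$. With $\mathcal A(M)_i=x^{(i)\top}Mx^{(i)}$, the labels are
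$$
y=Xw^*+\mathcal A(M^*)+\xi .
$$
The perturbation $\xi$ is arbitrary and may depend on $X$. The setting of [1] is $\xi=0$.

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $M^\circ$ is $M$ with its diagonal set to zero, and $\mathcal D(v)$ is the diagonal matrix with diagonal $v$. The truncation of the SVD of $M$ to its top $r$ terms is $[M]_r$, which equals $M$ if $r\ge\operatorname{rank}(M)$.

### 3.1 Sampling Complexity of the Generalized FM

A monic quadratic can vanish at two points but not at three. The following condition is a quantitative way of saying that each feature takes a third value.

**Definition 1 (Three-Point Property).** Let $\beta,\rho\in(0,1]$. The distribution of $x$ is $(\beta,\rho)$-TPP if
$$
\mathbb P\big(|x_j^2+\alpha x_j+\alpha'|\ge\beta\big)\ge\rho\qquad\text{for all } j \text{ and all } \alpha,\alpha'\in\mathbb R .
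$$

Let $\rho_*=\min_j\min_{b_1,b_2}\mathbb P(x_j\notin\{b_1,b_2\})$ be the smallest mass that a feature places outside its two heaviest atoms.

**Proposition 2.**

1. A $\tau$-MIP distribution with $0<\tau\le1$ is $\big(\sqrt\tau/2,\ c\tau/\log^2(e/\tau)\big)$-TPP.
2. A distribution with $\rho_*>0$ is $(\beta,\rho_*/2)$-TPP for some $\beta>0$.

Our main theorem concerns Algorithm 1 of Section 3.2.

**Theorem 3.** There is $\theta\in(0,1)$, depending only on $K$, with the following property. Let $x$ be $(\beta,\rho)$-TPP, let $0<\eta\le1/2$, and fix any model (1). If
$$
n\ge C\Big(kd+\frac1\rho\log\frac k\eta\Big),
$$
then with probability at least $1-\eta$, for every $T\ge0$ and every $\xi$, the output of Algorithm 1 after $T$ iterations satisfies
$$
\|\hat w-w^*\|_2+\|\hat M-M^*\|_F\le \frac{Cd^4\Xi^5}{\beta}\Big(\theta^T\|M^*\|_F+\|\xi\|_\infty\Big). \tag{2}
$$
If $\log(k/\eta)$ is replaced by $\log(d/\eta)$, then with probability at least $1-\eta$ the conclusion holds for all models (1) simultaneously.

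When $\xi=0$, error $\epsilon\|M^*\|_F$ is reached after $O(\log(2d\Xi/(\beta\epsilon)))$ iterations, and the limit as $T\to\infty$ is exact. All iterations use the same samples. Thus $\beta$, $\epsilon$ and the polynomial factor in (2), which we have not optimized, do not affect the sample size.

Both terms in the sample size are necessary. Say that an estimate is *accurate* if $\|\hat w-w^*\|_2+\|\hat M-M^*\|_F<1/2$.

**Theorem 4.** Let $1\le k\le d/2$, $0<\eta\le1/8$ and $\xi=0$. Let the coordinates of $x$ be i.i.d. with $\rho_*\le1/2$. Suppose an estimator, which may be randomized and may know the distribution, is accurate with probability at least $1-\eta$ for each model (1). Then $\rho_*>0$ and
$$
n\ge\max\Big\{\frac{kd}4,\ \frac1{8\rho_*}\log\frac k\eta\Big\}.
$$
If with probability at least $1-\eta$ it is accurate for all models simultaneously, then $\log(k/\eta)$ can be replaced by $\log(d/\eta)$.

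Moreover, for every $0<\tau\le e^{-2}$ there is a $\tau$-MIP law with $K=2$ and $\rho_*=4\tau/\log^2(1/\tau)$.

Combining Proposition 2 with Theorems 3 and 4 gives the sampling complexity.

**Corollary 5.** Let $K\ge2$, $1\le k\le d/2$ and $0<\eta\le1/8$. Up to factors depending only on $K$, the number of noiseless samples needed to recover each model (1) exactly with probability $1-\eta$ is:

1. $kd+\rho_*^{-1}\log(k/\eta)$, for every i.i.d. feature law with $0<\rho_*\le1/2$;
2. $kd+\tau^{-1}\log^2(1/\tau)\log(k/\eta)$, in the worst case over $\tau$-MIP distributions, for $0<\tau\le e^{-2}$.

For simultaneous recovery of all models, the same holds with $\log(d/\eta)$ in place of $\log(k/\eta)$.

### 3.2 Subgradient Descent with Cut Truncation

We first remove the univariate terms from the loss. Define
$$
\mathcal N=\{Xw+X^2v: w,v\in\mathbb R^d\},\qquad Q(z)=\min_{g\in\mathcal N}\frac1n\|z-g\|_1 .
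$$
Then $Q$ is a seminorm on $\mathbb R^n$, and linear programming duality gives
$$
Q(z)=\max\Big\{\tfrac1n\langle s,z\rangle:\ s\in[-1,1]^n,\ s\perp\mathcal N\Big\}. \tag{3}
$$
The loss $B\mapsto Q(\mathcal A(B)-y)$ depends on neither $w^*$ nor the diagonal of $M^*$. It requires no moment estimates.

Next we define the truncation. Let $q=\lceil\log_2(d+1)\rceil$, and label the coordinates by distinct nonzero vectors $\ell_1,\dots,\ell_d\in\mathbb F_2^q$. Each $z\in\mathbb F_2^q$ defines a cut $S=\{j:\langle\ell_j,z\rangle=1\}$. Write $\mathbb E_S$ for the average over these $2^q\le2d$ cuts. Distinct labels are linearly independent over $\mathbb F_2$, so for $j\ne l$ exactly a quarter of the cuts have $j\in S$ and $l\notin S$.

Let $B_S$ agree with $B$ on $S\times S^c$ and vanish elsewhere. Then
$$
4\,\mathbb E_SB_S=B^\circ,\qquad 4\,\mathbb E_S\|B_S\|_F^2=\|B^\circ\|_F^2. \tag{4}
$$
The *cut truncation* of $B$ is the symmetric, diagonal-zero matrix
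$$
\mathcal T_r(B)=2\,\mathbb E_S\big([B_S]_r+[B_S]_r^\top\big).
$$
Identity (4) is the usual decoupling device, as in [14]. Covering off-diagonal entries by rectangles also underlies the masked low-rank approximation bounds of [15].

Let $a$ be the constant of Theorem 6 below, and put
$$
r=k+\lceil2^{16}k/a^4\rceil,\qquad m=\lceil2^{15}r/a^2\rceil,\qquad \theta=\sqrt{1-a^2/64}. \tag{5}
$$
Both $r$ and $m$ are at most $Ck$.

> **Algorithm 1: Subgradient Descent with Cut Truncation**
>
> **Input:** $X$, $y$, the ranks $r,m$ in (5), the parameter $\beta$, and the number of iterations $T$.
>
> 1. Set $B^{(0)}=0$.
> 2. For $t=0,\dots,T-1$, solve (3) with $z=\mathcal A(B^{(t)})-y$. Let $F$ be its value and $s$ a maximizer. Set
> $$G=\frac1n\sum_{i=1}^ns_i\big(x^{(i)}x^{(i)\top}\big)^\circ,\qquad B^{(t+1)}=\mathcal T_r\Big(B^{(t)}-\frac F4[G]_m\Big).$$
> 3. With $\lambda=20d^3\Xi/\beta$, let $(\hat w,\hat v)$ minimize
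> $$\|B^{(T)}+\mathcal D(v)\|_*+\lambda\,\|y-\mathcal A(B^{(T)})-Xw-X^2v\|_\infty .$$
>
> **Output:** $\hat w$ and $\hat M=B^{(T)}+\mathcal D(\hat v)$.

An iteration costs one linear program and at most $2d+1$ SVDs, and Step 3 is one semidefinite program. As usual, the analysis treats these subroutines as exact. If an output of rank $k$ is wanted, replacing $\hat M$ by $[\hat M]_k$ at most doubles the error.

The pattern of Step 2, a truncated $\ell_1$ subgradient followed by truncation at an inflated rank, is due to Foucart and Subramanian [9]. We replace their loss by $Q$ and their projection by $\mathcal T_r$. The next two results show that these changes remove $\tau$ from the analysis.

**Theorem 6 (Isometry modulo univariate terms).** There is $a\in(0,1]$, depending only on $K$, such that for every integer $m\ge1$ and $n\ge Cmd$, the following hold with probability at least $1-Ce^{-cn}$.

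(a) $\frac1n\|\mathcal A(Y^\circ)\|_1\le2\|Y\|_F$ for all $Y$ of rank at most $m$. For arbitrary $Y$, the left side is at most $2(\|Y\|_F+\|Y\|_*/\sqrt m)$.

(b) $Q(\mathcal A(H))\ge a(\|H\|_F-\|H\|_*/\sqrt m)$ for all symmetric diagonal-zero $H$.

(c) $\frac1n\|Xw\|_1\ge a\|w\|_2$ for all $w$.

Part (b) says that no combination of univariate terms can imitate a low-rank interaction on the sample, however large its coefficients are. Its proof combines a mixed difference argument with the small-ball method [16].

Let $\mathcal M_k$ be the set of symmetric matrices that agree off the diagonal with some matrix of rank at most $k$. Their diagonals are arbitrary.

**Lemma 7.** Let $M\in\mathcal M_k$, $r>k$ and $\gamma=4\sqrt{k/(r-k)}$. Then $\|M^\circ\|_*\le2\sqrt k\|M^\circ\|_F$, and for every $B\in\mathbb R^{d\times d}$,
$$
\max\Big\{\|\mathcal T_r(B)-M^\circ\|_F,\ \frac{\|\mathcal T_r(B)-M^\circ\|_*}{\sqrt{8r}}\Big\}\le\sqrt{1+\gamma}\,\|B-M^\circ\|_F .
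$$

The iterates need not have low rank. Lemma 7 controls the nuclear norm of their error, which is all that Theorem 6 needs.

**Theorem 8.** Let $n\ge Ckd$. On the event of Theorem 6 with $m$ as in (5), for all $w^*$, all $M^*\in\mathcal M_k$, all $\xi$ and all $t\ge0$,
$$
\max\Big\{\|B^{(t)}-M^{*\circ}\|_F,\ \frac{\|B^{(t)}-M^{*\circ}\|_*}{\sqrt{8r}}\Big\}\le R_t:=\max\Big\{\theta^t\|M^{*\circ}\|_F,\ \frac{32\|\xi\|_1}{an}\Big\}.
$$

Theorem 8 assumes neither MIP nor TPP. It remains to recover the diagonal. Call coordinate $j$ *visible* if
$$
|u_j|\le\frac{10d^2\Xi}{\beta}\,\|Xz+X^2u\|_\infty\qquad\text{for all } z,u\in\mathbb R^d .
$$

**Lemma 9.** If $x$ is $(\beta,\rho)$-TPP and $n\ge8d$, then each fixed coordinate is visible with probability at least $1-e^{-cn}-e^{-\rho n/4}$.

Only a few coordinates need to be visible. Let $P$ be the orthogonal projection onto the range of $M^*$, and call $j$ *heavy* if $\|Pe_j\|_2>1/8$. In model (1) we have $\sum_j\|Pe_j\|_2^2\le k$, so at most $64k$ coordinates are heavy.

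**Lemma 10.** In model (1), suppose Theorem 6(c) holds and every heavy coordinate is visible. Then
$$
\|\hat w-w^*\|_2+\|\hat M-M^*\|_F\le\frac{Cd^4\Xi^5}\beta\Big(\|B^{(T)}-M^{*\circ}\|_F+\|\xi\|_\infty\Big).
$$

That small leverage lets a convex program separate a diagonal matrix from a low-rank one is known from factor analysis [17]. Lemma 10 applies this idea to the coordinates of small leverage and uses the data for the others. Theorem 3 follows from Theorem 8 and Lemmas 9 and 10; see Appendix G.

**Remark (faster contraction with more data).** The contraction factor in [1] decreases like $n^{-1/2}$. For $\xi=0$, this can be matched at the price of one semidefinite program per iteration. Let $\tilde B$ minimize $\|B-B^{(t)}\|_*$ over symmetric diagonal-zero $B$ with $Q(\mathcal A(B)-y)=0$, and set $B^{(t+1)}=\mathcal T_{2k}(\tilde B)$.

Since $M^{*\circ}$ is feasible, $\|\tilde B-M^{*\circ}\|_*\le2\|B^{(t)}-M^{*\circ}\|_*$. Theorem 6(b) with $m=\lfloor n/(Cd)\rfloor$ gives $\|\tilde B-M^{*\circ}\|_F\le C\sqrt{d/n}\,\|\tilde B-M^{*\circ}\|_*$. Lemma 7 then yields
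$$
\|B^{(t+1)}-M^{*\circ}\|_*\le C\sqrt{kd/n}\,\|B^{(t)}-M^{*\circ}\|_* .
$$

### 3.3 Diagonal-Zero Factorization Machine

The conventional FM [2] has $M^*=(UU^\top)^\circ$, and the improved FM of [1] has $M^*=(UV^\top)^\circ$, where $U,V\in\mathbb R^{d\times k}$. After symmetrization, which does not change the labels, both are diagonal-zero members of $\mathcal M_{2k}$.

Lin et al. [1] argue that $kd\cdot\mathrm{polylog}(kd)$ samples suffice for the improved FM. Their argument appeals to a concentration bound for a fixed matrix of rank $k$, and their convergence proof is written for a low-rank target. Neither applies directly once the diagonal is deleted. The following theorem establishes the claim and removes the logarithms.

**Theorem 11.** Let $n\ge Ckd$. Run Steps 1 and 2 of Algorithm 1, and let $\hat w$ minimize $\|y-\mathcal A(B^{(T)})-Xw\|_1$. With probability at least $1-Ce^{-cn}$, for all $w^*$, all diagonal-zero $M^*\in\mathcal M_k$, all $\xi$ and all $T$,
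$$
\|\hat w-w^*\|_2+\|B^{(T)}-M^*\|_F\le C\Big(\theta^T\|M^*\|_F+\frac{\|\xi\|_1}n\Big).
$$
For $k\le d/2$, no estimator can recover each such model with probability $7/8$ from fewer than $kd/4$ noiseless samples.

## 4 Examples

We evaluate the bounds analytically on three families of features, with $\xi=0$, $k\le d/2$ and $\eta=1/8$. In each family $K$ is bounded by an absolute constant.

**Signs with erasures.** Let $x_j=0$ with probability $p\le1/3$, and let $x_j=\pm(1-p)^{-1/2}$ with equal probabilities otherwise. Then $\tau=p/(1-p)$ and $\rho_*=p$, so the sampling complexity is $\Theta(kd+p^{-1}\log(2k))$. At $p=1/d$ this is $\Theta(kd)$, while the bound of [1] is at least of order $d^2$.

**Signs with jitter.** Let $x_j=\sqrt{1-\sigma^2}\,\varepsilon_j+\sigma g_j$, where $\varepsilon_j$ is a random sign and $g_j$ is an independent standard Gaussian. Then $\tau=4\sigma^2-2\sigma^4$, and the density of $x_j$ is at most $1/(\sigma\sqrt{2\pi})$. A monic quadratic has absolute value below $\beta$ on a set of length at most $4\sqrt\beta$, so this law is $(\sigma^2/16,1/2)$-TPP. Hence $O(kd)$ samples suffice for every $\sigma\in(0,1)$. A small $\sigma$ costs only $O(\log(1/\sigma))$ additional iterations.

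**Pure signs.** Here $\tau=\rho_*=0$, and model (1) is not identifiable in general, as observed in [1]. Theorem 8 still recovers every interaction from $O(kd)$ samples. If $M^*$ has no heavy coordinate, Lemma 10 with $\beta=1$ recovers the whole model.

## 5 Conclusion

The cost of learning a generalized FM is the sum of two terms. The interactions cost $\Theta(kd)$ samples on every sub-gaussian product distribution. The diagonal costs the time needed for $O(k)$ features to show a third value. Together these give matching upper and lower bounds in $k$, $d$, $\tau$ and $\eta$.

Our algorithm stores its data and has large constants, whereas the method of [1] processes fresh batches and keeps only low-rank factors. We leave open whether a streaming method can attain the optimal sample size, and what the optimal noise amplification in (2) is.

## References

[1] M. Lin, S. Qiu, J. Ye, X. Song, Q. Qian, L. Sun, S. Zhu, R. Jin. Which factorization machine modeling is better: A theoretical answer with optimal guarantee. AAAI, 2019. arXiv:1901.11149.

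[2] S. Rendle. Factorization machines. ICDM, 2010.

[3] M. Lin, J. Ye. A non-convex one-pass framework for generalized factorization machine and rank-one matrix sensing. NIPS, 2016.

[4] M. Lin, S. Qiu, B. Hong, J. Ye. The second order linear model. arXiv:1703.00598.

[5] Y. Chen, Y. Chi, A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. IEEE Trans. Inf. Theory, 2015.

[6] T. Cai, A. Zhang. ROP: Matrix recovery via rank-one projections. Ann. Statist., 2015.

[7] R. Kueng, H. Rauhut, U. Terstiege. Low rank matrix recovery from rank one measurements. arXiv:1410.6913.

[8] G. Huang, S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671.

[9] S. Foucart, S. Subramanian. Iterative hard thresholding for low-rank recovery from rank-one projections. arXiv:1810.11749.

[10] F. Krahmer, Y.-K. Liu. Phase retrieval without small-ball probability assumptions. arXiv:1604.07281.

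[11] F. Krahmer, D. Stöger. Complex phase retrieval from subgaussian measurements. arXiv:1906.08385.

[12] H. Peng, D. Han, L. Li, M. Huang. Noisy phase retrieval from subgaussian measurements. arXiv:2412.07401.

[13] A. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636.

[14] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab., 2013.

[15] C. Musco, C. Musco, D. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. arXiv:1904.09841.

[16] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.

[17] J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. SIAM J. Matrix Anal. Appl., 2012.

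[18] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[19] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.

[20] S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. Contemp. Math. 280, 2001.

## Appendix A. Preliminary

We use the following standard facts.

**(F1) Hanson–Wright [14].** If $u$ has independent centered coordinates of sub-gaussian norm at most $2K$, and $Y$ has zero diagonal, then $u^\top Yu$ has sub-exponential norm at most $C\|Y\|_F$. In particular, its $L^4$ norm is at most $C\|Y\|_F$.

**(F2) Bernstein [18].** The average of $n$ i.i.d. variables of sub-exponential norm at most $C$ exceeds its mean by $t\in(0,1]$ with probability at most $2e^{-cnt^2}$.

**(F3) Paley–Zygmund.** If $0<\mathbb EZ^4<\infty$, then $\mathbb P(Z^2\ge\frac14\mathbb EZ^2)\ge\frac9{16}(\mathbb EZ^2)^2/\mathbb EZ^4$.

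**(F4) VC inequality** ([18], with the bounded differences inequality). For a class of sets of VC dimension $V$, with probability at least $1-e^{-2nt^2}$, every empirical frequency is within $C\sqrt{V/n}+t$ of its probability. Unions of two halfspaces in $\mathbb R^N$ have VC dimension $O(N)$.

**(F5) Nets [19, Lemma 3.1].** The $d\times d$ matrices of rank at most $m$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(2d+1)m}$. By also discretizing the norm, those of norm at most one have an $\epsilon$-net of size $\exp(O(md\log(2/\epsilon)))$.

## Appendix B. Proof of Proposition 2

*Part 1.* Let $Z=x_j^2-\kappa x_j-1$. Any monic quadratic in $x_j$ can be written as $f=Z+bx_j+b'$. By orthogonality,
$$
v:=\mathbb Ef^2=\mathbb EZ^2+b^2+b'^2\ge\tau .
$$
Sub-gaussianity gives $\|f\|_{L^p}\le Cp(1+\sqrt v)\le Cp\sqrt{v/\tau}$ for $p\ge1$.

Let $\pi=\mathbb P(|f|\ge\sqrt v/2)$, which is positive, and take $p=\log(e/\pi)$. Then $\pi^{-1/p}\le e$, and Hölder's inequality gives
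$$
\tfrac34v\le\mathbb E\big[f^2\mathbf 1\{|f|\ge\sqrt v/2\}\big]\le\|f\|_{L^{2p}}^2\,\pi^{1-1/p}\le C\frac v\tau\,\pi\log^2(e/\pi).
$$
Thus $\pi\log^2(e/\pi)\ge c\tau$. The left side is at most $C\sqrt\pi$, so $\pi\ge c\tau^2$ and $\log(e/\pi)\le C\log(e/\tau)$. Therefore $\pi\ge c\tau/\log^2(e/\tau)$. Since $v\ge\tau$, the claim follows.

*Part 2.* If a monic quadratic has absolute value below $\beta$ at a real point, that point is within $\sqrt\beta$ of the real part of one of its roots.

Suppose the claim fails for coordinate $j$. Then there is a sequence of pairs of intervals, with lengths tending to zero, such that each pair has mass greater than $1-\rho_*/2$. Pass to a subsequence along which both centers converge in $[-\infty,\infty]$. A real point lying in infinitely many of these pairs must be one of the two limits. By the reverse Fatou lemma, the finite limits have total mass at least $1-\rho_*/2$. This contradicts the definition of $\rho_*$.

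So each coordinate admits some $\beta>0$, and we take the smallest. ∎

## Appendix C. Proof of Theorem 6

**Part (a).** Fix $Y$ with $\|Y\|_F=1$. We have
$$
\mathbb E(x^\top Y^\circ x)^2=2\big\|\tfrac12(Y+Y^\top)^\circ\big\|_F^2\le2 .
$$
By (F1) and (F2), $\frac1n\|\mathcal A(Y^\circ)\|_1\le3/2$ with probability at least $1-2e^{-cn}$. For $n\ge Cmd$, a union bound extends this to a $1/8$-net of the unit-norm matrices of rank at most $m$.

Let $\Lambda$ be the supremum of $\frac1n\|\mathcal A(Y^\circ)\|_1$ over all such matrices. The difference between one of them and its nearest net point splits into two orthogonal matrices of rank at most $m$. Hence $\Lambda\le3/2+\sqrt2\Lambda/8$, which gives $\Lambda\le2$.

For arbitrary $Y$, split its SVD into consecutive blocks $Y_1,Y_2,\dots$ of $m$ terms. Then $\|Y_{i+1}\|_F\le\|Y_i\|_*/\sqrt m$, so $\sum_i\|Y_i\|_F\le\|Y\|_F+\|Y\|_*/\sqrt m$. This proves (a).

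**Part (b), Step 1: a small-ball bound.** Fix a symmetric diagonal-zero $H$ with $\|H\|_F=1$, and let
$$
f(x)=x^\top Hx-\sum_j(w_jx_j+v_jx_j^2).
$$
We claim that $\mathbb P(|f(x)|\ge1/4)\ge p_0$ for all $w,v$, where $p_0>0$ depends only on $K$.

By (4), some cut $S$ has $\|H_S\|_F^2\ge1/4$. Let $x'$ be an independent copy of $x$, put $u=x-x'$, and define
$$
\Delta=f(x_S,x_{S^c})-f(x'_S,x_{S^c})-f(x_S,x'_{S^c})+f(x'_S,x'_{S^c}).
$$
Every term of $f$ that involves only one side of the cut cancels, so $\Delta=2u^\top H_Su$. Thus $\mathbb E\Delta^2=16\|H_S\|_F^2\ge4$, and $\mathbb E\Delta^4\le C$ by (F1). By (F3), $\mathbb P(|\Delta|\ge1)\ge4p_0$ for a suitable $p_0$.

On this event, one of the four values of $f$ has magnitude at least $1/4$. Each of the four arguments has the law of $x$, so the claim follows.

**Step 2: all univariate terms at once.** Keep $H$ fixed and vary $w,v$. The sets $\{|f|\ge1/4\}$ are preimages of unions of two halfspaces under the map
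$$
x\mapsto(x_1,\dots,x_d,\ x_1^2,\dots,x_d^2,\ x^\top Hx).
$$
They form a class of VC dimension $O(d)$. Apply (F4) with $t=p_0/4$ and $n\ge Cd$. With probability at least $1-e^{-p_0^2n/8}$, each of these sets contains at least $p_0n/2$ instances. On that event,
$$
Q(\mathcal A(H))\ge p_0/8=:2a . \tag{6}
$$

**Step 3: all interactions at once.** Let $\mathcal H$ be the set of symmetric diagonal-zero $H$ with $\|H\|_F=1$ and $\|H\|_*\le\sqrt m$. Put $\epsilon=a/4$ and $m'=\lceil16m/\epsilon^2\rceil$. Every $H\in\mathcal H$ satisfies
$$
\|H-[H]_{m'}\|_F\le\|H\|_*/\sqrt{m'}\le\epsilon/4 .
$$
By (F5), $\mathcal H$ is therefore covered by $e^{Cmd}$ Frobenius balls of radius $\epsilon/2$. Choosing a point of $\mathcal H$ in each ball that meets it gives an $\epsilon$-net inside $\mathcal H$.

For $n\ge Cmd$, with probability at least $1-Ce^{-cn}$, inequality (6) holds on this net and part (a) holds at rank $m'$. If $H'$ is the net point nearest to $H\in\mathcal H$, then
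$$
Q(\mathcal A(H-H'))\le\tfrac1n\|\mathcal A(H-H')\|_1\le2\big(\epsilon+2\sqrt{m/m'}\big)\le a .
$$
Hence $Q(\mathcal A(H))\ge a$ on $\mathcal H$. By homogeneity this proves (b) when $\|H\|_*\le\sqrt m\|H\|_F$. Otherwise the right side of (b) is negative.

**Part (c).** For a unit vector $w$ we have $\mathbb E\langle x,w\rangle^2=1$ and $\mathbb E\langle x,w\rangle^4\le C$. By (F3), we may assume $p_0$ was chosen so small that $\mathbb P(|\langle x,w\rangle|\ge1/4)\ge p_0$. Applying (F4) as in Step 2 proves (c). ∎

## Appendix D. Proof of Lemma 7

We begin with a version of [9, Proposition 2]: if $\operatorname{rank}(L)\le k<r$, then for every $Y$,
$$
\|[Y]_r-L\|_F^2\le(1+\gamma)\|Y-L\|_F^2. \tag{7}
$$
To prove it, put $E=Y-L$ and $N=Y-[Y]_r$. We may assume $N\ne0$. Since $\langle Y,N\rangle=\|N\|_F^2$,
$$
\|[Y]_r-L\|_F^2=\|E\|_F^2-\|N\|_F^2+2\langle L,N\rangle .
$$
Let $\Pi_1,\Pi_2$ project onto the orthogonal complements of the top $r$ left and right singular spaces of $Y$. The matrix $\Pi_1L\Pi_2=N-\Pi_1E\Pi_2$ has rank at most $k$. Its Frobenius norm is at most $2\|E\|_F$, because $\|N\|_F\le\|E\|_F$. Weyl's inequality gives
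$$
\|N\|_2=\sigma_{r+1}(Y)\le\sigma_{r+1-k}(E)\le\|E\|_F/\sqrt{r-k}.
$$
So $\langle L,N\rangle=\langle\Pi_1L\Pi_2,N\rangle\le2\sqrt{k/(r-k)}\,\|E\|_F^2$, which proves (7).

Now let $M\in\mathcal M_k$. The block $S\times S^c$ contains no diagonal entry, so $\operatorname{rank}(M_S)\le k$. By (4),
$$
\|M^\circ\|_*\le4\sqrt k\,\mathbb E_S\|M_S\|_F\le2\sqrt k\|M^\circ\|_F .
$$

Put $E^S=[B_S]_r-M_S$ and $D=4\mathbb E_SE^S$. Then $\mathcal T_r(B)-M^\circ=(D+D^\top)/2$, so it suffices to bound the norms of $D$. By (7) and (4),
$$
4\mathbb E_S\|E^S\|_F^2\le4(1+\gamma)\mathbb E_S\|(B-M^\circ)_S\|_F^2\le(1+\gamma)\|B-M^\circ\|_F^2. \tag{8}
$$
The matrix $E^S$ is supported on $S\times S^c$. For $j\ne l$, the entry $D_{jl}$ is therefore the average of $E^S_{jl}$ over the quarter of the cuts with $j\in S$ and $l\notin S$. Jensen's inequality gives $D_{jl}^2\le4\mathbb E_S(E^S_{jl})^2$. Summing and using (8) proves the Frobenius bound.

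Finally, $\operatorname{rank}(E^S)\le2r$, so (8) also gives
$$
\|D\|_*\le4\sqrt{2r}\,\mathbb E_S\|E^S\|_F\le\sqrt{8r(1+\gamma)}\,\|B-M^\circ\|_F .\qquad∎
$$

## Appendix E. Proof of Theorem 8

We use induction on $t$. The case $t=0$ follows from the first assertion of Lemma 7.

Assume the bound at step $t$, and write
$$
H=B^{(t)}-M^{*\circ},\quad h=\|H\|_F,\quad R=R_t,\quad \nu=\|\xi\|_1/n,\quad \omega=\nu+2\sqrt{8r/m}\,R .
$$
Then $h\le R$ and $\|H\|_*\le\sqrt{8r}R$. By (5) and the definition of $R_t$, we have $\omega\le aR/16$.

The vectors $\mathcal A(B^{(t)})-y$ and $\mathcal A(H)-\xi$ differ by an element of $\mathcal N$. Hence
$$
F=Q(\mathcal A(H)-\xi)=\tfrac1n\langle s,\mathcal A(H)-\xi\rangle ,
$$
and Theorem 6(b) gives
$$
F\ge ah-\omega. \tag{9}
$$

For every $Y$ we have $\langle G,Y\rangle=\frac1n\langle s,\mathcal A(Y^\circ)\rangle$. Taking $Y=[G]_m$ and using Theorem 6(a) gives $\|[G]_m\|_F\le2$, and so $\|G-[G]_m\|_2\le2/\sqrt m$. Taking $Y=H$ gives $\langle G,H\rangle\ge F-\nu$. Therefore
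$$
\langle[G]_m,H\rangle\ge F-\nu-\frac2{\sqrt m}\|H\|_*\ge F-\omega .
$$
Since $F\ge0$, it follows that
$$
\Big\|H-\frac F4[G]_m\Big\|_F^2\le h^2-\frac F2(F-\omega)+\frac{F^2}4=h^2-\frac{(F-\omega)^2}4+\frac{\omega^2}4. \tag{10}
$$

If $h\le R/2$, the right side of (10) is at most $R^2/4+R^2/1024$. If $h>R/2$, then (9) gives $F-\omega\ge3aR/8$, and the right side is at most $(1-9a^2/256+a^2/1024)R^2$. In both cases it is at most $(1-a^2/32)R^2$.

Our choice of $r$ ensures $\gamma\le a^2/64$, so $(1+\gamma)(1-a^2/32)\le\theta^2$. By Lemma 7, both quantities at step $t+1$ are at most $\theta R_t\le R_{t+1}$. ∎

## Appendix F. Proofs of Lemmas 9 and 10

**Proof of Lemma 9.** Fix $j$ and condition on all other columns of $X$. Let $W\subset\mathbb R^n$ be spanned by those columns and their entrywise squares. Its dimension $N$ is at most $2d-2$.

*Eliminating the other features.* We use the maximal volume principle [20]. Take an $n\times N$ basis matrix of $W$, and choose a set $I$ of $N$ rows whose determinant has the largest magnitude. (If $N=0$, take $I=\emptyset$.) By Cramer's rule there are coefficients $|c_{il}|\le1$ such that $g_i=\sum_{l\in I}c_{il}g_l$ for all $g\in W$ and $i\notin I$. Define
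$$
(\mathcal Rg)_i=g_i-\sum_{l\in I}c_{il}g_l,\qquad i\notin I .
$$
Then $\mathcal R$ vanishes on $W$, and $\|\mathcal Rg\|_\infty\le2d\|g\|_\infty$ for every $g\in\mathbb R^n$. Both $I$ and $\mathcal R$ are independent of column $j$.

Condition also on $X_{lj}$ for $l\in I$. Let $p$ and $q$ be the images under $\mathcal R$ of the $j$-th columns of $X$ and $X^2$. For $i\notin I$,
$$
p_i=X_{ij}-b_i,\qquad q_i=X_{ij}^2-b'_i,
$$
where $b_i,b_i'$ are now constants. Split the rows outside $I$ into sets $J_0,J_1$, each of size at least $n/4$.

*Eliminating the linear term.* For every $b$ we have $\mathbb E(x_j-b)^2=1+b^2$ and $\mathbb E(x_j-b)^4\le C(1+b^2)^2$. By (F3), $\mathbb P(|x_j-b|\ge1/2)\ge c$. So, except with probability $e^{-cn}$, some $i_0\in J_0$ has $|p_{i_0}|\ge1/2$. Condition on the rows in $J_0$, fix such an $i_0$, and set $\alpha=-q_{i_0}/p_{i_0}$.

*Waiting for a third value.* For $i\in J_1$, the quantity $q_i+\alpha p_i$ is a fixed monic quadratic in $X_{ij}$, and these variables are independent. By TPP, except with probability $(1-\rho)^{n/4}\le e^{-\rho n/4}$, some $i_1\in J_1$ has $|q_{i_1}+\alpha p_{i_1}|\ge\beta$.

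Suppose both indices exist, and let $g=Xz+X^2u$. Then $\mathcal Rg=z_jp+u_jq$, so
$$
(\mathcal Rg)_{i_1}-\frac{p_{i_1}}{p_{i_0}}(\mathcal Rg)_{i_0}=u_j(q_{i_1}+\alpha p_{i_1}).
$$
Since $|p_{i_1}|\le2d\Xi$, we obtain
$$
\beta|u_j|\le2d(1+4d\Xi)\|g\|_\infty\le10d^2\Xi\|g\|_\infty .\qquad∎
$$

**Proof of Lemma 10.** Let $D$ be a diagonal matrix that vanishes on the heavy coordinates. Then
$$
\|PD\|_*\le\sum_j|D_{jj}|\,\|Pe_j\|_2\le\|D\|_*/8 .
$$
Put $P^\perp=I-P$. Keeping only the diagonal blocks of a matrix does not increase its nuclear norm, and $P^\perp DP^\perp=D-PD-P^\perp DP$. Therefore
$$
\|M^*+D\|_*\ge\|M^*+PDP\|_*+\|P^\perp DP^\perp\|_*\ge\|M^*\|_*+\tfrac12\|D\|_*. \tag{11}
$$

Let $v^*$ be the diagonal of $M^*$, and set
$$
u=\hat v-v^*,\qquad z=\hat w-w^*,\qquad g=Xz+X^2u .
$$
Visibility and the choice of $\lambda$ give $\sum_{j\text{ heavy}}|u_j|\le\frac\lambda2\|g\|_\infty$. Apply (11) to the remaining coordinates of $u$, and the triangle inequality to the heavy ones. This yields
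$$
\|M^*+\mathcal D(u)\|_*-\|M^*\|_*\ge\tfrac12\|u\|_1-\tfrac32\sum_{j\text{ heavy}}|u_j|\ge\tfrac12\|u\|_1-\tfrac34\lambda\|g\|_\infty. \tag{12}
$$

Let $H=B^{(T)}-M^{*\circ}$ and $\zeta=\|\xi-\mathcal A(H)\|_\infty$. Comparing the objective of Step 3 at $(\hat w,\hat v)$ and at $(w^*,v^*)$ gives
$$
\|M^*+H+\mathcal D(u)\|_*+\lambda(\|g\|_\infty-\zeta)\le\|M^*+H\|_*+\lambda\zeta .
$$
Together with (12), this implies
$$
\tfrac12\|u\|_1+\tfrac14\lambda\|g\|_\infty\le2\|H\|_*+2\lambda\zeta .
$$

Put $\delta=\|H\|_F+\|\xi\|_\infty$. We have $\zeta\le d\Xi^2\delta$, $\|H\|_*\le\sqrt d\,\delta$ and $\lambda\ge1$, so the right side is at most $4\lambda d\Xi^2\delta$. Hence
$$
\|u\|_1\le8\lambda d\Xi^2\delta,\qquad \|g\|_\infty\le16d\Xi^2\delta .
$$
Finally, $\|\hat M-M^*\|_F\le\|H\|_F+\|u\|_1$, and Theorem 6(c) gives
$$
a\|z\|_2\le\|Xz\|_\infty\le\|g\|_\infty+\Xi^2\|u\|_1 .
$$
The total error is at most $C\lambda d\Xi^4\delta\le Cd^4\Xi^5\delta/\beta$. ∎

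## Appendix G. Proofs of Theorems 3 and 11

**Proof of Theorem 3.** The heavy set depends only on $M^*$ and has at most $64k$ elements. Consider the event that the conclusions of Theorem 6 hold and all heavy coordinates are visible. By Lemma 9, it fails with probability at most
$$
Ce^{-cn}+64k\big(e^{-cn}+e^{-\rho n/4}\big)\le Cke^{-c\rho n}.
$$
Since $\log(k/\eta)\ge\log2$, this is at most $\eta$ when the constant in the sample size is large enough.

On this event, insert Theorem 8 into Lemma 10. Using $\|M^{*\circ}\|_F\le\|M^*\|_F$ and $\|\xi\|_1/n\le\|\xi\|_\infty$ gives (2).

For the simultaneous statement, require all $d$ coordinates to be visible. This event does not depend on the model, and it fails with probability at most $Cde^{-c\rho n}\le\eta$. ∎

**Proof of Theorem 11.** Work on the event of Theorem 6, and let $H=B^{(T)}-M^*$. Theorem 8 gives $\|H\|_F\le R_T$ and $\|H\|_*\le\sqrt{8r}R_T\le\sqrt mR_T$. By Theorem 6(a), $\frac1n\|\mathcal A(H)\|_1\le4R_T$. Theorem 6(c) and the optimality of $\hat w$ then give
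$$
a\|\hat w-w^*\|_2\le\tfrac1n\|X(\hat w-w^*)\|_1\le\tfrac2n\|\xi-\mathcal A(H)\|_1\le\tfrac2n\|\xi\|_1+8R_T .
$$
This proves the upper bound. The lower bound is the first step of Appendix H, which uses only diagonal-zero models and holds for every feature distribution. ∎

## Appendix H. Proof of Theorem 4

**The term $kd$.** Let $\ell=\lfloor k/2\rfloor$. Consider the models with arbitrary $w^*$ and
$$
M^*=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad Z\in\mathbb R^{\ell\times(d-\ell)} .
$$
They satisfy (1) and form a linear space of dimension $d+\ell(d-\ell)>kd/4$.

Put an isotropic Gaussian prior of variance $\sigma^2$ on this space. If $n<kd/4$, then for every $X$ the linear map from models to labels has a nontrivial kernel. Conditionally on $(X,y)$, the component of the model along a unit vector in that kernel is still $N(0,\sigma^2)$. The average probability that an estimator is accurate is therefore at most $1/(\sigma\sqrt{2\pi})$. This is less than $1-\eta$ for large $\sigma$, a contradiction.

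**The waiting time for a fixed model.** Choose $b_1,b_2$ with $\mathbb P(x_j\in\{b_1,b_2\})=1-\rho_*$. Let $\psi(t)=t^2-(b_1+b_2)t$, so that $\psi(b_1)=\psi(b_2)=-b_1b_2$.

Call the pair $\{2l-1,2l\}$ *blind* if both of its features lie in $\{b_1,b_2\}$ on all $n$ instances. Different pairs are blind independently, each with probability $\pi=(1-\rho_*)^{2n}$.

For $l=1,\dots,k$, choose $j_l\in\{2l-1,2l\}$ uniformly and independently, and let
$$
y=\sum_{l=1}^k\psi(x_{j_l}).
$$
This is a model (1). Different choices give matrices at Frobenius distance at least $\sqrt2$, so an accurate estimate identifies every $j_l$. On a blind pair, the labels do not depend on $j_l$. Hence
$$
1-\eta\le\mathbb E\,2^{-\#\{l\le k:\ \text{pair } l\text{ is blind}\}}=(1-\pi/2)^k\le e^{-k\pi/2}.
$$
Since $-\log(1-\eta)\le4\eta/3$ and $k/\eta\ge8$, we get $1/\pi\ge3k/(8\eta)\ge\sqrt{k/\eta}$. On the other hand, $\rho_*\le1/2$ gives $\log(1/\pi)\le4n\rho_*$. Therefore $8n\rho_*\ge\log(k/\eta)$.

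**The waiting time for all models.** If any of the $\lfloor d/2\rfloor\ge d/3$ pairs is blind, the rank one models $\psi(x_{2l-1})$ and $\psi(x_{2l})$ have the same labels, and simultaneous accuracy is impossible. Thus $1-\eta\le e^{-d\pi/3}$. Since $d/\eta\ge16$, this gives $1/\pi\ge d/(4\eta)\ge\sqrt{d/\eta}$. As before, $8n\rho_*\ge\log(d/\eta)$.

**An extremal MIP law.** Given $\tau\le e^{-2}$, set
$$
\rho=\frac{4\tau}{\log^2(1/\tau)}\le\tau,\qquad L^2=\log\frac1\rho\ge2,\qquad b^2=\frac{1-\rho L^2}{1-\rho}\in(0,1).
$$
Let $x_j$ take each of the values $\pm b$ with probability $(1-\rho)/2$, and each of $\pm L$ with probability $\rho/2$. This law is symmetric, has variance one, and has $\rho_*=\rho$. It satisfies
$$
\mathbb Ee^{x_j^2/4}\le e^{1/4}+\rho^{3/4}<2,
$$
so we may take $K=2$. Finally $\kappa=0$, and
$$
\phi-1=\operatorname{Var}(x_j^2)=\frac{\rho(L^2-1)^2}{1-\rho}\ge\frac\rho4\log^2\frac1\rho\ge\tau .
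$$
Hence the law is $\tau$-MIP. ∎
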